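# POSTERIOR CONVERGENCE RATES BELOW THE ENTROPY RATE

Claude

*Autonomous unpublished manuscript*

The general rate theorem for posterior distributions covers a sieve by small balls, and gives the slower of a prior mass rate and a complexity rate. We show that the balls may be replaced by neighborhoods of arbitrary linear spaces, and that the posterior then converges at the geometric mean of the two rates. No bounds on densities or likelihood ratios are needed, and the rate is sharp. Applications include series priors, smooth densities, convex models and normal mixtures.

*Key words and phrases.* Posterior distribution, rate of convergence, Hellinger distance, linear approximation, tests.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent with distribution $P_0$ and density $p_0$ relative to a σ-finite measure $\mu$ on a space $\mathscr X$. A prior $\Pi_n$ on a set $\mathscr P$ of densities leads to the posterior

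$$\Pi_n(A\mid X_1,\dots,X_n)=\frac{\int_A\prod_{i=1}^n p(X_i)\,d\Pi_n(p)}{\int\prod_{i=1}^n p(X_i)\,d\Pi_n(p)}.$$

We take $(x,p)\mapsto p(x)$ to be jointly measurable and apply priors only to measurable sets. Our question is how fast the posterior concentrates at $p_0$ in the Hellinger distance.

The standard answer is Theorem 2.1 of Ghosal, Ghosh and van der Vaart (2000), cited below as GGV; see also Shen and Wasserman (2001). In the form given by Ghosal and van der Vaart (2001, 2017), it involves two rates. The first, $\varepsilon_n$, measures the prior mass near $p_0$. The second, $\bar\varepsilon_n$, measures the entropy of a sieve. The posterior converges at the rate $\varepsilon_n\vee\bar\varepsilon_n$. For a sieve that fills a $D$-dimensional space, $\bar\varepsilon_n$ is at least of the order $\sqrt{D/n}$.

The entropy condition has been relaxed by weighting the covering sets with their prior masses and by allowing general convex sets. See Zhang (2006), Ghosal and van der Vaart (2007), Walker, Lijoi and Prünster (2007), Xing (2008) and Kleijn and Zhao (2019). For a prior that is spread over the sieve, these methods still stop at $\sqrt{D/n}$. So does the linear approximation method of Giné and Nickl (2011). Criteria phrased through abstract tests, such as Theorem 7.3 of GGV or those of Kleijn (2021), have no such limit, but leave the tests to be found.

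We prove that, when $D\ge n\varepsilon_n^2$, a sieve close to a union of $D$-dimensional linear spaces gives the rate $(\varepsilon_n^2D/n)^{1/4}$. This is the geometric mean of $\varepsilon_n$ and $\sqrt{D/n}$. It can tend to zero even if $D$ is much larger than $n$. The Hellinger form of the GGV theorem is a special case. We do not treat its total variation and $L_2$ forms.

The reason for the gain is that testing is easier than estimation. This is classical in Gaussian models [Baraud (2002), Ingster and Suslina (2003); see Jia and Polyanskiy (2025) for recent work]. For finite sample spaces, Daskalakis, Kamath and Wright (2018) give Hellinger tests with fixed error probabilities, and Diakonikolas, Gouleakis, Peebles and Price (2018) give optimal total variation tests with small error probabilities. The latter would yield a total variation analogue of our theorem for histograms. Diakonikolas, Kane and Nikishkin (2015) treat structured univariate families. Our main step, Theorem 5.1, is an exponential Hellinger testing bound for the neighborhood of *any* linear space, on any sample space and at any $p_0$. We know of no earlier bound of this kind.

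Section 2 states the results, and Sections 3 and 4 apply them. Section 5 proves the testing bound, from which the main theorems are derived in Section 6.

We write $Pg=\int gp\,d\mu$ and $h^2(p,q)=\int(\sqrt p-\sqrt q)^2d\mu$. The Kullback–Leibler divergence is $K$, so that $h^2\le K$. Covering numbers are denoted by $N$, and $\lesssim$ means inequality up to a constant.

**2. Main results.** A linear approximation of a density may take negative values. For a density $p$ and an integrable function $f=f^+-f^-$ we therefore put

$$h^2(p,f)=\int\big(\sqrt p-\sqrt{f^+}\big)^2d\mu+\int f^-d\mu. \tag{2.1}$$

This is at most $\|p-f\|_1$, and it is the usual squared Hellinger distance if $f$ is a density.

Let $\dim(\eta,\mathscr Q)$ be the smallest dimension of a linear space $V$ of integrable functions such that every $p\in\mathscr Q$ satisfies $h(p,f)\le\eta$ for some $f\in V$. Approximation by a collection of linear spaces, as used below, is the idea behind the nonlinear widths of Temlyakov (1998). Let

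$$B(\varepsilon)=\Big\{p: P_0\log\frac{p_0}{p}\le\varepsilon^2,\ P_0\Big(\log\frac{p_0}{p}\Big)^2\le\varepsilon^2\Big\}.$$

THEOREM 2.1. *Let $\varepsilon_n\le\bar\varepsilon_n$ with $n\varepsilon_n^2\to\infty$, and let $C>0$. Assume that there are sets $\mathscr P_n=\bigcup_{j\le N_n}\mathscr P_{n,j}\subset\mathscr P$ with*

$$\log N_n\le n\varepsilon_n^2,\qquad \max_j\,\dim(\varepsilon_n,\mathscr P_{n,j})\le n\bar\varepsilon_n^2, \tag{2.2}$$

$$\Pi_n(\mathscr P\setminus\mathscr P_n)\le e^{-(C+4)n\varepsilon_n^2}, \tag{2.3}$$

$$\Pi_n(B(\varepsilon_n))\ge e^{-Cn\varepsilon_n^2}. \tag{2.4}$$

*Then, for a constant $M$ that depends only on $C$,*

$$\Pi_n\big(p: h(p,p_0)\ge M\sqrt{\varepsilon_n\bar\varepsilon_n}\mid X_1,\dots,X_n\big)\to0\quad\text{in }P_0^n\text{-probability.}$$

Conditions (2.3) and (2.4) are those of GGV. Their entropy condition implies that $\exp(n\varepsilon_n^2)$ balls of radius $\varepsilon_n$ cover $\mathscr P_n$. Such a ball has $\dim(\varepsilon_n,\cdot)\le1$, so (2.2) holds with $\bar\varepsilon_n=\varepsilon_n$ and their conclusion follows. Theorem 2.1 allows each ball to be enlarged to a set of dimension $n\varepsilon_n^2$ at no cost. Beyond that point, the rate grows with the fourth root of the dimension rather than its square root.

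The gain cannot be had from entropy alone. Let $p_0=1$ on $[0,1]$, let $\xi_j$ be the Rademacher functions, and put $a^2=\bar\varepsilon_n^2/2\le1$. Give $p_0$ prior mass $\exp(-n\varepsilon_n^2)$, and spread the rest evenly over the densities $1+a\xi_j$ for $j\le J=\lfloor\exp(n\bar\varepsilon_n^2)\rfloor-1$. Their average likelihood ratio has mean 1 and variance at most $(1+a^2)^n/J\to0$. Hence the posterior concentrates on these densities, which lie at distance at least $a/2$ from $p_0$.

Theorem 2.1 follows from a finite sample inequality, which lets dimension, distance and prior mass be traded against each other.

THEOREM 2.2. *Let $n\ge2$ and $\Pi(B(\varepsilon))>0$. Let $\mathscr Q_1,\mathscr Q_2,\dots$ satisfy $h(p,p_0)\ge r_j$ on $\mathscr Q_j$ and $\dim(\eta_j,\mathscr Q_j)\le D_j$, where $\eta_j\ge0$ and $1\le D_j\le\infty$. Then, for a universal constant $c>0$,*

$$P_0^n\,\Pi\Big(\bigcup_j\mathscr Q_j\,\Big|\,X_1,\dots,X_n\Big)\le\frac1{n\varepsilon^2}+e^{n\varepsilon^2}\sum_j\sqrt{\frac{\Pi(\mathscr Q_j)}{\Pi(B(\varepsilon))}}\,\exp\Big(n\eta_j^2-c\min\Big\{nr_j^2,\frac{n^2r_j^4}{D_j}\Big\}\Big).$$

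For $D_j=1$ this is, up to constants, the known bound in terms of root prior masses of balls. The next theorem shows that the geometric mean is the correct rate throughout its range.

THEOREM 2.3. *Let $\varepsilon_n\le\bar\varepsilon_n$, $n\varepsilon_n^2\to\infty$ and $\varepsilon_n\bar\varepsilon_n\to0$, and let $P_0$ be uniform on $[0,1]$. There are priors satisfying* (2.2)–(2.4) *with $N_n=1$ and $C=1$ for which*

$$\Pi_n\big(p: h(p,p_0)\ge\tfrac18\sqrt{\varepsilon_n\bar\varepsilon_n}\mid X_1,\dots,X_n\big)\to1\quad\text{in }P_0^n\text{-probability.}$$

**3. Priors based on linear approximations.** In this section and the next we assume (2.4), with $\varepsilon_n\to0$ and $k_n=n\varepsilon_n^2\to\infty$.

EXAMPLE 3.1 (Series of random length). Let the prior choose an integer $J$ and then, in any manner, a density in a $J$-dimensional linear space $V_J$. This includes random histograms, Bernstein polynomials, splines and mixtures of arbitrary known components. Suppose that $\Pi(J>j)\le\exp(-bj^\gamma)$ for large $j$, where $b>0$ and $0<\gamma\le1$.

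Condition (2.3) holds for the sieve $\{J\le J_n\}$, with $J_n$ a large multiple of $k_n^{1/\gamma}$. Since $\log J_n\le k_n$ eventually, Theorem 2.1 gives the squared rate

$$k_n^{(1+\gamma)/(2\gamma)}/n.$$

The entropy of the same sieve gives in general no better than $k_n^{1/\gamma}/n$. For $\varepsilon_n=n^{-1/3}$ and $\gamma=1/3$ the latter bound does not tend to zero, whereas we obtain the rate $n^{-1/6}$. Convergence at a polynomial rate persists for $1/5<\gamma<1/3$, where $J_n/n\to\infty$.

EXAMPLE 3.2 (Smooth root densities). Let the prior be carried by densities whose roots lie in a ball of $C^\alpha[0,1]$, with $\alpha>1/2$. The densities may vanish. Each root is within uniform distance $O(J^{-\alpha})$ of a piecewise polynomial $s$ of fixed degree on $J$ equal intervals. The square $s^2$ is again a piecewise polynomial, and $h(p,s^2)\le\|\sqrt p-s\|_2$. Thus $\dim(\varepsilon,\mathscr P)\lesssim\varepsilon^{-1/\alpha}$, and we obtain the rate

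$$\varepsilon_n\vee\big(\varepsilon_n^{2-1/\alpha}/n\big)^{1/4}.$$

This is faster than the entropy rate $n^{-\alpha/(2\alpha+1)}$ whenever $\varepsilon_n$ is. That happens, for instance, if the prior gives positive weight to a regular parametric prior on a family containing $p_0$, whatever it does elsewhere in the ball. We do not claim that the exponent is optimal for this particular class.

**4. Convex models and mixtures.** For convex sets the dimension can be bounded by entropy at a small radius. Arguments of the following type go back to Mityagin (1961).

LEMMA 4.1. *If $\mathscr K$ is a convex set of densities and $N(\delta,\mathscr K,\|\cdot\|_1)<2^d$ for an integer $d\ge1$, then $\dim(\sqrt{2d\delta},\mathscr K)\le d$.*

PROOF. Otherwise we can choose $f_0,\dots,f_d\in\mathscr K$ such that each $f_j$, $j\ge1$, has $L_1$-distance more than $2d\delta$ from the span of its predecessors. For $S\subset\{1,\dots,d\}$ the function $f_0+d^{-1}\sum_{j\in S}(f_j-f_0)$ belongs to $\mathscr K$. Considering the largest index at which two sets differ, we see that these $2^d$ functions are more than $2\delta$ apart. This contradicts the assumption. □

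COROLLARY 4.2. *Assume* (2.3) *and* (2.4), *and let $\varepsilon_n\le\bar\varepsilon_n\le1$. Suppose that $\mathscr P_n$ is covered by at most $\exp(n\varepsilon_n^2)$ convex sets of densities, each with $\log N(n^{-2},\cdot,\|\cdot\|_1)\le n\bar\varepsilon_n^2$. Then the posterior converges at the Hellinger rate $\sqrt{\varepsilon_n\bar\varepsilon_n}$.*

PROOF. For large $n$ the lemma applies with $d=\lfloor2n\bar\varepsilon_n^2\rfloor$ and $\delta=n^{-2}$, and $2d\delta\le4/n\le\varepsilon_n^2$. Now use Theorem 2.1 with $\sqrt2\,\bar\varepsilon_n$. □

The corollary is useful when the entropy grows like a power of $\log(1/\delta)$, since the small radius then affects only constants.

EXAMPLE 4.1 (Normal mixtures). Let $p=F*\phi_\sigma$, where $\phi_\sigma$ is the $N(0,\sigma^2I)$ density on $\mathbb R^d$, $F$ is a distribution on $[-1,1]^d$, and $\sigma\le1$. Of the joint prior on $(F,\sigma)$ we require, besides (2.4), only that $\Pi(\sigma<t)\le\exp(-bt^{-a})$ for small $t$, with $b>0$ and $0<a\le d$. Assume $k_n\ge2\log n$.

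Condition (2.3) holds for $\{\sigma\ge\sigma_n\}$, with $\sigma_n$ a small multiple of $k_n^{-1/a}$. Round $\sigma$ up to a power of $1+1/n$. This leaves $O(n\log n)$ values and changes $p$ by $O(1/n)$ in $L_1$.

For each value, divide the cube into $O(\sigma^{-d})$ cells of side at most $\sigma$. Expand the kernel at the center of each cell by rescaling the Hermite series

$$\phi_1(x-z)=\phi_1(x)\sum_\nu H_\nu(x)z^\nu/\nu!.$$

Since $\|H_\nu\phi_1\|_1\le\sqrt{\nu!}$, the terms with $\max_i\nu_i>\log n$ contribute $O(1/n)$ in $L_1$. As $1/n=o(\varepsilon_n^2)$, condition (2.2) holds with dimension $O((\log n/\sigma_n)^d)$. The squared rate is therefore

$$k_n^{(1+d/a)/2}(\log n)^{d/2}/n.$$

The entropy of this sieve leads to $k_n^{d/a}/n$, up to logarithms. A truncated inverse gamma prior on $\sigma^2$ has $a=2$, so that the exponent of $k_n$ is lowered in every dimension $d\ge3$.

For Dirichlet priors on $F$, smaller sieves are available [Shen, Tokdar and Ghosal (2013)]. Here the prior on $F$ is arbitrary, as in the univariate consistency results of Bariletto and Walker (2026).

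**5. Existence of tests.** For a probability measure $\pi$ on a set of densities, let $p_\pi=\int p^n\,d\pi(p)$, where $p^n$ is the product density. Its affinity to $p_0^n$ is

$$\rho(\pi)=\int\sqrt{p_0^n\,p_\pi}\,d\mu^n.$$

THEOREM 5.1. *Let $n\ge2$, $\eta\ge0$ and $1\le D\le\infty$. Suppose that $h(p,p_0)\ge r$ on $\mathscr Q$ and $\dim(\eta,\mathscr Q)\le D$. Then, for a universal constant $c>0$ and every probability measure $\pi$ on $\mathscr Q$,*

$$\rho(\pi)\le\exp\big(n\eta^2-c\min\{nr^2,\,n^2r^4/D\}\big).$$

By the minimax theorem for tests [Le Cam (1986)], the right side also bounds the sum of the error probabilities of some test of $P_0$ against $\mathscr Q$. We shall use the affinity directly.

The proof compares two facts. If the affinity is large, we can construct observations that look like a sample from a random $p$, while the conditional mean of $p$ given these observations stays near $p_0$. By concavity this mean still fits the observations well. On the other hand, a function that is near $p_0$ and lies in a space of small dimension cannot fit them well. We begin with the second fact.

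The next lemma uses the trace bound for the rank of a perturbed identity matrix [see Alon (2009)], modified to allow large entries.

LEMMA 5.2. *Let $\mathscr V$ be a countable set of measurable functions that contains $0$ and spans a space of dimension at most $D$. For every probability measure $P$ and integer $\ell\ge1$,*

$$\int\sup_{v\in\mathscr V}\big[(v^+(x)\wedge1)-\ell\,P(v^2\wedge1)\big]\,dP(x)\le D/\ell.$$

PROOF. By monotone convergence we may assume that $\mathscr V$ is finite. Choose a maximizer $v_x$ measurably in $x$. Multiplying it by a number in $[0,1]$, we obtain a function $u_x$ with $u_x(x)=v_x^+(x)\wedge1=:t(x)$. The integrand is at most $t(x)-\ell w(x)$, where $w(x)=P(u_x^2\wedge1)$.

Draw $x_1,\dots,x_\ell$ independently from $P$. The matrix $A_{ij}=u_{x_i}(x_j)$ has rank at most $D$. Let $S$ be the number of its entries of modulus greater than 1, and let $A'$ be the result of replacing them by zero. Then $A'$ has the same diagonal as $A$, and rank at most $D+S$. Applying $2s\le1+s^2$ to its nonzero singular values gives

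$$2\operatorname{tr}A\le D+S+\sum_{i,j}(A'_{ij})^2=D+\sum_{i,j}(A_{ij}^2\wedge1).$$

As $A_{ii}^2\le A_{ii}$, it follows that $\operatorname{tr}A\le D+\sum_{i\ne j}(A_{ij}^2\wedge1)$. Taking expectations yields $\ell\,Pt\le D+\ell^2Pw$. □

We measure the fit of an integrable function $f$ by

$$\psi_f=(f/p_0-1)\wedge2,$$

with $\psi_f=2$ where $p_0=0$. This is concave in $f$ at every point. We measure its distance to $p_0$ by the Huber loss $R(f)=\int\gamma_f\,d\mu$, where

$$\gamma_f=\begin{cases}(f-p_0)^2/p_0,&\text{if }|f-p_0|<p_0,\\ 2|f-p_0|-p_0,&\text{otherwise.}\end{cases}$$

At every point $\gamma_f$ is convex and 2-Lipschitz in $f$. We have $(t-1)^2\le6(\sqrt t-1)^2$ on $[0,2]$ and $2t-3\le6(\sqrt t-1)^2$ on $[2,\infty)$. Hence, for every density $q$,

$$R(f)\le6h^2(q,p_0)+2\|f-q\|_1. \tag{5.1}$$

The identity $q-p=(\sqrt q-\sqrt p)^2+2\sqrt p(\sqrt q-\sqrt p)$ shows that, for bounded $g$,

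$$|Qg-Pg|\le\|g\|_\infty h^2(p,q)+2h(p,q)\sqrt{Pg^2}. \tag{5.2}$$

For a density $p$ we can write $P\psi_p=\int(p\psi_p-p+p_0)\,d\mu$. The integrand equals $(p-p_0)^2/p_0$ on $\{p<3p_0\}$ and $p+p_0$ elsewhere. It follows that $P\psi_p\ge h^2(p,p_0)$ and $P\psi_p^2\le4P\psi_p$. Since $|\psi_p|\le2$, inequality (5.2) gives, for all densities $p$ and $q$,

$$Q\psi_p\ge\tfrac12h^2(p,p_0)-10h^2(p,q). \tag{5.3}$$

The proof of the next lemma adapts the stability analysis of regularized maximizers in sequential prediction [Cesa-Bianchi and Lugosi (2006)].

LEMMA 5.3. *Let $\mathscr C$ be the convex hull of finitely many integrable functions with integrals at most $1$, whose differences span a space of dimension at most $D$. Let $Y_j$ have conditional density $q_j$ given $Y_1,\dots,Y_{j-1}$. Then, for all integers $i\le n$ and $m\ge1$,*

$$\mathrm E\max_{f\in\mathscr C}\Big[\sum_{j\le i}\psi_f(Y_j)-26mnR(f)\Big]\le12\sum_{j\le i}\mathrm Eh^2(q_j,p_0)+\frac{6D}m.$$

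PROOF. Parametrize $\mathscr C$ by a simplex of weights. The criteria maximized below are continuous in the weights. Thus maximizers can be chosen measurably, and suprema can be restricted to countable sets.

Put $\ell=mn$ and

$$M_j(f)=\sum_{l\le j}\psi_f(Y_l)-(12\ell+14j)R(f).$$

Fix $j$ and condition on $Y_1,\dots,Y_{j-1}$. Let $\hat f$ maximize the concave function $\tilde M=M_{j-1}-14R$ over $\mathscr C$. Define

$$G=\{p_0>0,\ |\hat f-p_0|\le p_0/2\},\qquad v_f=1_G\,\frac{f-\hat f}{p_0},\qquad\varphi=1_G\Big(\frac{\hat f}{p_0}-1\Big)+2\cdot1_{G^c}.$$

On $G$, the quotient $\gamma_f/p_0$ is a convex function of $v_f$, with second derivative 2 for $|v_f|<1/2$. Therefore

$$R(f)+R(\hat f)-2R\big(\tfrac12(f+\hat f)\big)\ge P_0\int_0^{(|v_f|\wedge1)/2}2s\,ds=\tfrac14P_0(v_f^2\wedge1).$$

Comparing $\tilde M(\hat f)$ with the value of $\tilde M$ at the midpoint, we obtain

$$\tilde M(f)\le\tilde M(\hat f)-3\ell\,P_0(v_f^2\wedge1).$$

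Moreover, $\psi_f\le\varphi+3(v_f^+\wedge1)$ everywhere. Since $M_j(f)=\tilde M(f)+\psi_f(Y_j)$, it follows that

$$\max M_j\le\max M_{j-1}-14R(\hat f)+\varphi(Y_j)+3g(Y_j), \tag{5.4}$$

where $g=\sup_{f\in\mathscr C}[(v_f^+\wedge1)-\ell P_0(v_f^2\wedge1)]$ takes values in $[0,1]$.

Write $h_j=h(q_j,p_0)$. Lemma 5.2 gives $P_0g\le D/\ell$, and so (5.2) gives

$$Q_jg\le2D/\ell+2h_j^2.$$

On $G^c$ we have $p_0\le4\gamma_{\hat f}$ and $|\hat f-p_0|\le2\gamma_{\hat f}$. Using $\int\hat f\,d\mu\le1$, we find

$$P_0\varphi\le\int_{G^c}\big(|\hat f-p_0|+2p_0\big)\,d\mu\le10R(\hat f),\qquad P_0\varphi^2\le16R(\hat f).$$

Another application of (5.2) gives $Q_j\varphi\le14R(\hat f)+6h_j^2$.

Thus the last three terms of (5.4) have total conditional expectation at most $12h_j^2+6D/\ell$. Sum over $j\le i$, and use $\max M_0\le0$ and $12\ell+14i\le26mn$. □

We turn to the construction of the observations. It starts from the variational formula for the affinity [see van Erven and Harremoës (2014)]. Because $\psi_f$ is unbounded below, we must also remove the observations at which the approximating function is negative. We conceal their removal by censoring every other observation independently with probability $1/2$.

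Add to $\mathscr X$ a point $*$ of measure 1. For a function $f$, let $f^*=f/2$ on $\mathscr X$ and $f^*(*)=1/2$. If $p$ is a density, then $p^*$ is the density of a censored observation, and $h^2(p^*,q^*)=h^2(p,q)/2$.

LEMMA 5.4. *Let $\rho(\pi)=e^{-\kappa}>0$. Let $p\mapsto f_p$ be a measurable map from $\mathscr Q$ to a finite set of functions, with $P(f_p<0)\le\delta^2$ for all $p$. Then there are random elements $p\in\mathscr Q$ and $Y_1,\dots,Y_n\in\mathscr X\cup\{*\}$ such that $f_p^*(Y_j)\ge0$ for all $j$, and*

$$\sum_{j=1}^n\mathrm Eh^2(q_j,p_0^*)\le4\kappa+2n\delta^2,\qquad\sum_{j=1}^n\mathrm Eh^2(q_j^p,p^*)\le4\kappa+2n\delta^2.$$

*Here $q_j$ is the conditional density of $Y_j$ given $Y_1,\dots,Y_{j-1}$, and $q_j^p$ is its conditional density given these variables and $p$.*

PROOF. Let $Z=(Z_1,\dots,Z_n)$ have density $q=\sqrt{p_0^np_\pi}/\rho(\pi)$. Given $Z$, draw $p$ from the posterior for the prior $\pi$. The numbers $K_0=K(q,p_0^n)$ and $K_1=K(q,p_\pi)$ are nonnegative and add up to $2\kappa$. Also, $K_1$ is the divergence of the law of $(p,Z)$ from $\pi(dp)P^n(dz)$, because the two laws have the same conditional distribution of $p$ given $Z$.

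Let $T$ be the number of $j$ with $f_p(Z_j)<0$. Under $\pi(dp)P^n(dz)$ the expectation of $e^T$ is at most $(1+(e-1)\delta^2)^n\le e^{2n\delta^2}$. The inequality $Qg\le K(Q,P)+\log Pe^g$ therefore gives

$$\mathrm ET\le K_1+2n\delta^2.$$

Given $(p,Z)$, let $\xi_1,\dots,\xi_n\in\{0,1\}$ be independent, with $\xi_j=0$ if $f_p(Z_j)<0$ and $\xi_j$ uniform otherwise. Put $Y_j=Z_j$ if $\xi_j=1$, and $Y_j=*$ if not. Then $f_p^*(Y_j)\ge0$.

The conditional law of $\xi$ has divergence $T\log2$ from the uniform law. By the chain rule and the data processing inequality, the law of $Y$ has divergence at most $K_0+\mathrm ET$ from $(P_0^*)^n$. In the same way, the law of $(p,Y)$ has divergence at most $K_1+\mathrm ET$ from $\pi(dp)(P^*)^n(dy)$. Both bounds are at most $4\kappa+2n\delta^2$. Finally, expand the two divergences by the chain rule and use $h^2\le K$. □

PROOF OF THEOREM 5.1. We shall take $c\le1/8$. As $r^2\le2$, the assertion is trivial if $\eta>1/2$. The case $\eta=0$ follows by a limit. Thus we assume that $0<\eta\le1/2$, $r>0$, $D<\infty$ and $\rho(\pi)=e^{-\kappa}>0$.

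We first normalize and discretize the approximations. Let $V$ be a space as in the definition of $\dim(\eta,\mathscr Q)$. If $h(p,f)\le\eta$, then $s=(\int f^+d\mu)^{1/2}$ satisfies $|s-1|\le\eta$. Hence $f/s^2$ belongs to

$$V_0=\Big\{g\in V:\int g^+d\mu=1,\ \int g^-d\mu\le4\eta^2\Big\},$$

and its positive part is within Hellinger distance $2\eta$ of $p$. The set $V_0$ is bounded and finite-dimensional, so it contains a finite $\eta^2$-net for the $L_1$-distance. Put $\delta=3\eta$, and let $f_p$ be the first element of the net with $h(p,f_p^+)\le\delta$. Then $P(f_p<0)\le\delta^2$ and $\int f_p^-d\mu\le\delta^2$.

Apply Lemma 5.4. We work from now on in the enlarged sample space, and form $\psi$ and $R$ with $p_0^*$. Write $f=f_p^*$, and note that $f^+$ is a density. The convex hull $\mathscr C$ of the values of $f$ satisfies the conditions of Lemma 5.3. Put

$$\alpha_j=\mathrm Eh^2(q_j,p_0^*),\qquad\beta_j=\mathrm Eh^2(q_j^p,f^+),\qquad b=12(\kappa+n\delta^2).$$

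The triangle inequality gives $\beta_j\le2\mathrm Eh^2(q_j^p,p^*)+\delta^2$, and hence $\sum_j(\alpha_j+\beta_j)\le b$. We can therefore fix $i$ with $\lfloor n/2\rfloor\le i<n$ and $\alpha_{i+1}+\beta_{i+1}\le2b/n$. In particular $i\ge n/3$.

Let $\bar f\in\mathscr C$ and $\bar q$ be the conditional means of $f$ and $f^+$ given $Y_1,\dots,Y_i$. The corresponding conditional mean of $q_{i+1}^p$ is $q_{i+1}$. By the joint convexity of $h^2$,

$$\mathrm Eh^2(\bar q,p_0^*)\le2\mathrm Eh^2(\bar q,q_{i+1})+2\alpha_{i+1}\le2\beta_{i+1}+2\alpha_{i+1}\le4b/n.$$

Since $\|\bar f-\bar q\|_1\le\delta^2/2$, inequality (5.1) gives

$$\mathrm ER(\bar f)\le25b/n. \tag{5.5}$$

Next, $f(Y_j)\ge0$ implies $\psi_f(Y_j)=\psi_{f^+}(Y_j)$. Also $h^2(f^+,p_0^*)\ge r^2/4-\delta^2/2$. We apply Jensen's inequality given $Y_1,\dots,Y_i$, and then (5.3) given $p,Y_1,\dots,Y_{j-1}$. This yields

$$\mathrm E\sum_{j\le i}\psi_{\bar f}(Y_j)\ge\mathrm E\sum_{j\le i}\psi_{f^+}(Y_j)\ge\frac i2\Big(\frac{r^2}4-\frac{\delta^2}2\Big)-10b\ge\frac{nr^2}{24}-11b.$$

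By Lemma 5.3 and (5.5), the left side is at most $650mb+12b+6D/m$. Consequently, for a universal constant $A\ge1$ and every integer $m\ge1$,

$$nr^2\le A\big[m(\kappa+n\eta^2)+D/m\big].$$

The choice $m=\lceil2AD/(nr^2)\rceil$ gives

$$\kappa+n\eta^2\ge\frac{nr^2}{2Am}\ge\frac1{8A^2}\min\Big\{nr^2,\frac{n^2r^4}D\Big\}.\qquad\square$$

**6. Proof of Theorems 2.1–2.3.** Write $L_p=\prod_{i=1}^n(p/p_0)(X_i)$. Lemma 8.1 of GGV, applied to the normalized restriction of $\Pi$ to $B(\varepsilon)$, states that

$$\int L_p\,d\Pi(p)\ge e^{-2n\varepsilon^2}\Pi(B(\varepsilon)) \tag{6.1}$$

with $P_0^n$-probability at least $1-1/(n\varepsilon^2)$. We combine it with the square root argument of Walker, Lijoi and Prünster (2007).

PROOF OF THEOREM 2.2. A probability is at most its square root. On the event (6.1), the posterior mass of $\bigcup_j\mathscr Q_j$ is therefore at most

$$e^{n\varepsilon^2}\,\Pi(B(\varepsilon))^{-1/2}\sum_j\Big(\int_{\mathscr Q_j}L_p\,d\Pi(p)\Big)^{1/2}.$$

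Sets of prior mass zero may be dropped. For the others, the $j$th term of the sum has expectation $\Pi(\mathscr Q_j)^{1/2}\rho(\pi_j)$, where $\pi_j=\Pi(\cdot\mid\mathscr Q_j)$. Apply Theorem 5.1. □

PROOF OF THEOREM 2.1. Put $k=n\varepsilon_n^2$ and $r=M\sqrt{\varepsilon_n\bar\varepsilon_n}$, with $M\ge1$. In Theorem 2.2 take the sets $\mathscr P_{n,j}\cap\{h(p,p_0)\ge r\}$, with $r_j=r$, $\eta_j=\varepsilon_n$ and $D_j=n\bar\varepsilon_n^2$. For each of them the minimum in the exponent is at least $M^2k$. Add the set $\mathscr P\setminus\mathscr P_n$, with $r_j=\eta_j=0$ and $D_j=\infty$. By (2.2)–(2.4), the expected posterior mass of $\{h(p,p_0)\ge r\}$ is at most

$$k^{-1}+\exp\big((3+C/2-cM^2)k\big)+e^{-k}.$$

This tends to zero if $cM^2>3+C/2$. □

PROOF OF THEOREM 2.3. We use the sign perturbations familiar from lower bounds for testing [Ingster and Suslina (2003), Paninski (2008)]. Put

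$$k=n\varepsilon_n^2,\qquad J=\lfloor n\bar\varepsilon_n^2/2\rfloor,\qquad a=\tfrac14\sqrt{\varepsilon_n\bar\varepsilon_n}.$$

For large $n$ we have $a\le1/2$, $na^2\le J$ and $9n^2a^4/J\le k/4$.

Divide $[0,1]$ into $J$ equal intervals. Let $e_j$ equal $1$ and $-1$ on the two halves of the $j$th interval, and $0$ elsewhere. Let $\pi$ be uniform on the densities

$$p_\tau=1+a\sum_j\tau_je_j,\qquad\tau\in\{-1,1\}^J.$$

Each satisfies $h^2(p_\tau,p_0)=2-\sqrt{1+a}-\sqrt{1-a}\ge a^2/4$. The prior $\Pi_n=e^{-k}\delta_{p_0}+(1-e^{-k})\pi$ is carried by a space of dimension $2J$ and satisfies (2.2)–(2.4). The posterior mass of $p_0$ is $e^{-k}/(e^{-k}+(1-e^{-k})L)$, where $L=\int L_p\,d\pi(p)$. It suffices to show that $P_0^n(L\le e^{-k/2})\to0$.

We have $L=\prod_j\Lambda_j$, with

$$\Lambda_j=\tfrac12\prod_i\big(1+ae_j(X_i)\big)+\tfrac12\prod_i\big(1-ae_j(X_i)\big).$$

Condition on the numbers $S_j$ of observations in the intervals. The $\Lambda_j$ are then independent with mean 1, and $\Lambda_j\ge(1-a^2)^{S_j/2}$. The variance of $\Lambda_j$ is

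$$\tfrac12\big[(1+a^2)^{S_j}+(1-a^2)^{S_j}\big]-1\le\binom{S_j}2a^4(1+a^2)^{S_j}.$$

Using $1/x=2-x+(x-1)^2/x$ and $(1+a^2)/\sqrt{1-a^2}\le z:=1+2a^2$, we obtain

$$\mathrm E(\Lambda_j^{-1}\mid S_1,\dots,S_J)\le1+a^4\binom{S_j}2z^{S_j}.$$

Since $S_j$ is binomial with parameters $n$ and $1/J$,

$$\mathrm E\binom{S_j}2z^{S_j}=\binom n2\frac{z^2}{J^2}\Big(1+\frac{2a^2}J\Big)^{n-2}\le\frac{9n^2}{J^2}.$$

Multinomial counts are negatively associated, so that $\mathrm E\prod_jg(S_j)\le\prod_j\mathrm Eg(S_j)$ for nonnegative nondecreasing $g$ [Joag-Dev and Proschan (1983)]. Hence $\mathrm EL^{-1}\le\exp(9n^2a^4/J)\le e^{k/4}$. Markov's inequality gives $P_0^n(L\le e^{-k/2})\le e^{-k/4}$. □

The same family, with other values of $a\le1$, shows that the usual bound from convex covers cannot give Theorem 2.1. That bound for $\rho(\pi)$ is

$$\sum_l\pi(A_l)^{1/2}(1-s_l^2/2)^n,$$

where the sets $A_l$ cover the family and $s_l$ is the Hellinger distance from $p_0$ to the convex hull of $A_l$.

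Let $\bar\tau$ be the average sign vector in $A_l$. Then $s_l^2\le a^2\|\bar\tau\|^2/J$. Jensen's inequality gives

$$\pi(A_l)e^{\|\bar\tau\|^2}\le\int e^{\langle\bar\tau,\tau\rangle}d\pi\le e^{\|\bar\tau\|^2/2},$$

so that $\pi(A_l)\le\exp(-Js_l^2/(2a^2))$. If $4na^2\le J$, the $l$th term of the sum is thus at least $\pi(A_l)$, and the bound is at least 1 for every cover. Theorem 2.1 nevertheless shows that the posterior discards the family as soon as $na^2$ exceeds a large multiple of $\sqrt{kJ}$.

## REFERENCES

ALON, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* **18** 3–15.

BARAUD, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8** 577–606.

BARILETTO, N. and WALKER, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

CESA-BIANCHI, N. and LUGOSI, G. (2006). *Prediction, Learning, and Games*. Cambridge Univ. Press.

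DASKALAKIS, C., KAMATH, G. and WRIGHT, J. (2018). Which distribution distances are sublinearly testable? *Proc. SODA*. arXiv:1708.00002.

DIAKONIKOLAS, I., GOULEAKIS, T., PEEBLES, J. and PRICE, E. (2018). Sample-optimal identity testing with high probability. *Proc. ICALP*. arXiv:1708.02728.

DIAKONIKOLAS, I., KANE, D. M. and NIKISHKIN, V. (2015). Testing identity of structured distributions. *Proc. SODA*. arXiv:1410.2266.

GHOSAL, S., GHOSH, J. K. and VAN DER VAART, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

GHOSAL, S. and VAN DER VAART, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

GHOSAL, S. and VAN DER VAART, A. W. (2007). Posterior convergence rates of Dirichlet mixtures at smooth densities. *Ann. Statist.* **35** 697–723.

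GHOSAL, S. and VAN DER VAART, A. W. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge Univ. Press.

GINÉ, E. and NICKL, R. (2011). Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. *Ann. Statist.* **39** 2883–2911.

INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

JIA, Z. and POLYANSKIY, Y. (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

JOAG-DEV, K. and PROSCHAN, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11** 286–295.

KLEIJN, B. J. K. (2021). Frequentist validity of Bayesian limits. *Ann. Statist.* **49** 182–202.

KLEIJN, B. J. K. and ZHAO, Y. Y. (2019). Criteria for posterior consistency and convergence at a rate. *Electron. J. Statist.* **13** 4709–4742.

LE CAM, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.

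MITYAGIN, B. S. (1961). Approximate dimension and bases in nuclear spaces. *Russian Math. Surveys* **16** 59–127.

PANINSKI, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* **54** 4750–4755.

SHEN, W., TOKDAR, S. T. and GHOSAL, S. (2013). Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika* **100** 623–640.

SHEN, X. and WASSERMAN, L. (2001). Rates of convergence of posterior distributions. *Ann. Statist.* **29** 687–714.

TEMLYAKOV, V. N. (1998). Nonlinear Kolmogorov widths. *Math. Notes* **63** 785–795.

VAN ERVEN, T. and HARREMOËS, P. (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inform. Theory* **60** 3797–3820.

WALKER, S. G., LIJOI, A. and PRÜNSTER, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. *Ann. Statist.* **35** 738–746.

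XING, Y. (2008). Convergence rates of nonparametric posterior distributions. arXiv:0804.2733.

ZHANG, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34** 2180–2210.
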